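# The KL Cost of Low Rank: An Exact Reward–KL Frontier for Single-Layer LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) has been proposed as a substitute for the KL penalty in reinforcement learning fine-tuning, on the grounds that low rank limits how far a policy can move. We ask how far a rank-$r$ policy *must* move to earn a given reward, and we answer this for a softmax layer with binary rewards. Suppose that each prompt has $d$ answers, that a fraction $p$ of them are correct, and that the reference policy is uniform. Full fine-tuning becomes perfectly accurate at KL divergence $\log(1/p)$. For $2\le r=o(d)$ and many prompts, the least divergence at rank $r$ is, on almost every task,

$$\log\frac{d\,\log(1/p)}{\lfloor r/2\rfloor\,\log(d/r)}+o(1).$$

We determine the entire reward–KL frontier to the same precision, and to within $\log 9$ for any ratio of prompts to answers. At equal reward, low rank therefore forces an unboundedly larger policy shift, whatever the optimizer.

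## 1 Introduction

Reinforcement learning (RL) with verifiable rewards is a standard way to improve the reasoning of language models. Methods such as Group Relative Policy Optimization (GRPO; Shao et al., 2024) add a Kullback–Leibler (KL) penalty toward a reference policy. Among policies of equal reward, the penalty prefers the one that changes the reference least.

The paper *LoRA as an Implicit KL Regularizer in GRPO Fine-Tuning* (cited below as IKL) argues that LoRA (Hu et al., 2022) can replace this penalty. For a single layer, it bounds the divergence after a fixed number of gradient steps by an increasing function of the rank. Such a bound does not say how much divergence the policy will have accumulated once it has learned the task. Restricting the rank cannot lower the least divergence needed for a given reward. It might, however, raise it only slightly, since very small ranks often match full fine-tuning in reward (Schulman & Thinking Machines Lab, 2025).

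We show that the increase is large, and we compute it. Our contributions are the following. First, we prove that with many prompts, removing a fraction $\lambda$ of the reference policy's errors at rank $r$ costs

$$K_r(\lambda)=\lambda\log\frac{d\,\log(1/p)}{\lfloor r/2\rfloor\log(d/r)}-h(\lambda)+o(1),$$

where $h$ is the binary entropy (Theorem 1). This is an upper bound for every task and an equality for almost every task. Full fine-tuning pays at most $\lambda\log(1/p)$. Second, we give bounds that match up to an additive constant for any ratio of prompts to answers, and a lower bound for non-uniform references. Third, we prove the exact formula for a simple explicit task, and we find the reward of the optimal rank-$r$ policy under every KL coefficient (Section 5).

## 2 Related Work

LoRA replaces a weight matrix $\mathbf W_0\in\mathbb R^{d\times k}$ by $\mathbf W_0+\mathbf{BA}$, with $\mathbf B\in\mathbb R^{d\times r}$ and $\mathbf A\in\mathbb R^{r\times k}$. IKL bounds the resulting policy shift from above. Conangla Planes (2026) bounds the divergence from a prescribed attention distribution to its best rank-$r$ approximation. The main lower bound there is spectral and assumes a floor on the target probabilities. Our problem prescribes only a reward, and its optimal policies have no such floor.

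Binary rewards do not distinguish a policy that keeps one correct answer from a policy that keeps them all. Dymetman (2026) gives a structural account of this degeneracy and of the role of KL control. Shenfeld et al. (2025) relate forgetting to the divergence from the base model and argue that on-policy RL favors solutions of least divergence. We compute that least divergence under a rank constraint.

The closest mathematical results concern the softmax bottleneck (Yang et al., 2018). Zucchet et al. (2026) use neighborly polytopes to identify $2t$ as the dimension needed to represent all uniform distributions on $t$ tokens. They also determine storage capacity up to logarithmic factors by counting sign patterns. Grivas et al. (2024) and Weller et al. (2025) study related questions for multi-label classification and retrieval. In these works the set to be represented is prescribed, and the neighborly construction gives $\lfloor r/2\rfloor$ answers per prompt. An RL policy may choose which correct answers to keep, and it may make errors. We show that this choice is worth a factor of $(1+o(1))\log(d/r)/\log(1/p)$, and we treat every error rate.

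Our proofs use several classical ideas. Counting low-rank sign matrices by real algebraic geometry goes back to Alon et al. (1985), and counting point configurations in this way to Goodman & Pollack (1986). The sampling argument in Proposition 1 is that of Clarkson & Shor (1989). Proposition 4 adapts the squared polynomials that prove cyclic polytopes neighborly (Gale, 1963). Our block length is the length of the longest success run (Erdős & Rényi, 1970).

## 3 Problem Setting

As in IKL, we study one adapted layer. We use a softmax output in place of its sigmoid, so that the policy is a distribution over answers. There are $n$ prompts with features $\mathbf x_i\in\mathbb R^k$, and $d$ answers. The reference is $\pi_0(\cdot|i)=\mathrm{softmax}(\mathbf W_0\mathbf x_i)$, and the adapted policy is

$$\pi(y|i)\propto\pi_0(y|i)\,e^{Z_{iy}},\qquad Z_{iy}=(\mathbf{BA}\mathbf x_i)_y. \tag{1}$$

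Let $\Pi_r$ be the closure of the set of policies $\pi\propto\pi_0e^Z$ with $\operatorname{rank}Z\le r$. Every rank-$r$ adapter gives a policy in $\Pi_r$, so our lower bounds hold for all features. If the features are linearly independent, every such $Z$ comes from an adapter, so adapters approach our upper bounds. The reference is uniform unless stated otherwise.

Fix $p\in(0,1)$. A *task* is a reward matrix $R\in\{0,1\}^{n\times d}$ with exactly $pd$ ones in each row. A *random task* is a uniformly random such matrix. The accuracy, gain and divergence of a policy are

$$J(\pi)=\frac1n\sum_{i,y}\pi(y|i)R_{iy},\qquad g(\pi)=\frac{J(\pi)-p}{1-p},\qquad D(\pi)=\frac1n\sum_iD_{\rm KL}\big(\pi(\cdot|i)\,\|\,\pi_0(\cdot|i)\big).$$

Our question is the following.

> *For $\lambda\in[0,1]$, what is the least divergence $K_r(\lambda)=\min\{D(\pi):\pi\in\Pi_r,\ g(\pi)\ge\lambda\}$ at which rank $r$ achieves gain $\lambda$?*

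Without a rank constraint the answer is standard. Data processing gives $D(\pi)\ge\mathrm{kl}(J(\pi)\|p)$, with equality for $Z=\theta R$. Hence

$$K_{\rm full}(\lambda)=\mathrm{kl}\big(p+\lambda(1-p)\,\|\,p\big)\le\lambda\log(1/p). \tag{2}$$

Table 1: Notation. Logarithms are natural.

| Symbol | Definition |
|---|---|
| $m,\ M$ | $\min(n,d),\ \max(n,d)$ |
| $q$ | $\lfloor r/2\rfloor$ |
| $T$ | $\log(m/r)$ |
| $s$ | $qT/\log(1/p)$ |
| $\Lambda$ | $\log(m/s)=T-\log T+O(1)$ |
| $h$, $\mathrm{kl}$ | binary entropy, binary KL divergence |

All limits are taken along sequences of $(n,d,r)$ with $r\ge2$ and $m/r\to\infty$. The rank may be fixed or growing. The constant $C$ and the constants in $O(\cdot)$ depend only on $p$. Error terms are uniform in $\lambda$. "With high probability" (w.h.p.) means with probability tending to one over a random task, for all $\lambda$ simultaneously. We use the elementary bound

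$$|h(a)-h(b)|\le h(|a-b|)\le2\sqrt{|a-b|}. \tag{3}$$

## 4 Theoretical Analysis of the Reward–KL Frontier

For the lower bound, we write a policy as a mixture of the reference conditioned on level sets of $\pi/\pi_0$. At low rank there are few possible level sets, so only very small ones can be accurate. Concentrating on a very small set is costly in KL.

Call a nonempty set $E\subseteq[n]\times[d]$ a *pattern* if it is the set of positive entries of a matrix that has rank at most $r+1$ and no zero entry. We count patterns with two published results.

- **Warren (1968).** If $N\ge V$, then $N$ real polynomials of degree at most $\Delta$ in $V$ variables take at most $(4e\Delta N/V)^V$ sign vectors in $\{-,+\}^N$.
- **The upper bound theorem (McMullen, 1970), in weakened form.** An $r$-dimensional polytope with at most $t$ facets has at most $2\binom{t}{\lfloor r/2\rfloor}$ vertices.

**Proposition 1** (Counting Level Sets)**.**

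*(a) There are at most $\exp((8+o(1))MqT)$ patterns.*

*(b) If $M/(rm)\to\infty$, then*

$$\sum_{\text{patterns }E}\Big(2+\frac{|E|}{Mr}\Big)^{-2Mr}\le\exp\big((1+o(1))MqT\big).$$

*Proof.* Write the matrix entries as $\langle u_i,v_y\rangle$ with $u_i,v_y\in\mathbb R^{r+1}$.

(a) These are $nd$ quadratic polynomials in $V=(r+1)(n+d)\le8qM$ variables, and eventually $1\le nd/V\le m/r$. Warren's theorem gives at most $(8em/r)^{8qM}$ patterns.

(b) The claim is invariant under transposition, so let $d=m$ and $n=M$. After a perturbation that changes no sign, any $r+1$ of the $v_y$ are linearly independent. Let $\mathcal F$ be the family of sets $\{y:\langle u,v_y\rangle>0\}$, where $u$ is orthogonal to no $v_y$. Every row of the pattern belongs to $\mathcal F$.

A *corner* is a ray $\mathbb R_+w$ that is orthogonal to exactly $r$ of the $v_y$. It has $r$ zero indices. Its *level* is the number of its positive indices, those with $\langle w,v_y\rangle>0$. The closure of each region cut out by the hyperplanes $v_y^\perp$ is a pointed cone, whose extreme rays are corners. Conversely, perturbing a corner produces any desired signs on its zero indices. So $\mathcal F$ consists exactly of the sets formed from the positive indices of a corner and a subset of its zero indices.

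By Cramer's rule, $\mathcal F$ is therefore determined by the signs of the $\binom m{r+1}$ maximal minors of $(v_1,\dots,v_m)$. These have degree $r+1$ in $(r+1)m$ variables, and eventually $(r+1)m\le\binom m{r+1}$. By Warren's theorem there are at most $\exp(O(r^2mT))$ possible families $\mathcal F$.

Fix one family and an integer $j\ge1$. Keep each index independently with probability $\rho=r/(r+j)$. A corner *survives* if all its zero indices and none of its positive indices are kept. A corner of level at most $j$ survives with probability at least $\rho^r(1-\rho)^j\ge\rho^re^{-r}$.

If $t$ indices are kept, at most $2\binom tq$ corners survive. This is clear for $t\le r$. For $t>r$, the survivors are extreme rays of the pointed cone $\{w:\langle w,v_y\rangle\le0\text{ for all kept }y\}$. If there is a survivor, this cone has a cross-section that is an $r$-dimensional polytope with at most $t$ facets, and the upper bound theorem applies.

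It follows that at most $2\binom mq e^r\rho^{-r}$ corners have level at most $j$. Each gives $2^r$ sets, so

$$\#\{S\in\mathcal F:|S|\le j\}\le N_0(1+j/r)^r,\qquad N_0:=2(2e)^r\binom mq\le e^{qT+O(r)}.$$

Grouping the sets by the integer $a$ with $ar\le|S|<(a+1)r$ gives

$$\sum_{S\in\mathcal F}(2+|S|/r)^{-2r}\le N_0\sum_{a\ge0}(2+a)^{-r}\le N_0.$$

If $E$ has rows $S_1,\dots,S_M$, then $\prod_i(2+|S_i|/r)\le(2+|E|/(Mr))^M$ by the AM–GM inequality. The sum in (b) is thus at most $N_0^M\exp(O(r^2mT))$. Finally, $Mr+r^2mT=o(MqT)$. $\square$

The next two propositions treat two cases together.

- **Case A.** The reference is any positive policy with $\pi_0(y|i)\le\kappa/d$, fixed before the task is drawn. Set $\gamma=8$.
- **Case B.** The reference is uniform and $M/(rm)\to\infty$. Set $\gamma=\kappa=1$.

In both cases let $L=\Lambda-\log(\gamma\kappa)$ and $P_0(i,y)=\pi_0(y|i)/n$. For a pattern $E$, let $J(E)$ be the mean of $R$ under $P_0(\cdot|E)$. Define its gain and normalized size by

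$$g(E)=\frac{J(E)-p}{1-p},\qquad\xi(E)=e^LP_0(E).$$

**Proposition 2** (Large Level Sets Are Inaccurate)**.** *In either case, for each $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ such that w.h.p. every pattern with $\xi(E)\ge1+\varepsilon$ satisfies*

$$g(E)\le\min\{1-\delta,\ C\,\xi(E)^{-1/3}\}.$$

*Proof.* Put $\omega_{iy}=d\,\pi_0(y|i)/\kappa\in(0,1]$. The total weight of $E$ is

$$\omega(E)=nd\,P_0(E)/\kappa=\xi(E)\,\gamma Ms.$$

Any $t$ given entries of $R$ are all one with probability at most $p^t$. For $\theta\ge0$, expand the product $\prod_E\big(1+(e^{\theta\omega_{iy}}-1)R_{iy}\big)$ and then apply Jensen's inequality to each factor. This gives

$$\mathbb E\,e^{\theta\sum_E\omega_{iy}R_{iy}}\le\prod_E(1-p+pe^{\theta\omega_{iy}})\le(1-p+pe^\theta)^{\omega(E)}.$$

By Chernoff's method, for every $z>0$,

$$\Pr\big[J(E)\ge p\text{ and }\omega(E)\,\mathrm{kl}(J(E)\|p)\ge z\big]\le e^{-z}.$$

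Take a union bound using Proposition 1. With probability at least $1-e^{-Mr}$, every pattern with $J(E)\ge p$ satisfies

$$\omega(E)\,\mathrm{kl}(J(E)\|p)\le(\gamma+o(1))MqT+Mr+\mathbf 1_{\text{Case B}}\cdot2Mr\log\Big(2+\frac{|E|}{Mr}\Big).$$

Let $\xi=\xi(E)\ge1$. In Case B we have $|E|=\xi Ms$, so the last logarithm is at most $\log\xi+O(\log T)$. Dividing by $\omega(E)$ gives, uniformly in $E$,

$$\mathrm{kl}(J(E)\|p)\le\log(1/p)\,\frac{1+o(1)(1+\log\xi)}{\xi}. \tag{4}$$

For $\xi\ge1+\varepsilon$, the right side is eventually at most $(1-\varepsilon/3)\log(1/p)$. Since $\mathrm{kl}(1\|p)=\log(1/p)$, continuity gives $g(E)\le1-\delta$. Pinsker's inequality and (4) give $g(E)\le C\xi^{-1/3}$. Patterns with $J(E)<p$ satisfy both bounds trivially. $\square$

**Proposition 3** (From Level Sets to KL Divergence)**.** *In either case, if $L\to\infty$, then w.h.p.*

$$K_r(\lambda)\ge\lambda L-h(\lambda)-o(1).$$

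*Proof.* Let $F(t)=tL-h(t)$. Fix $\varepsilon\in(0,1)$ and assume the event of Proposition 2. By continuity it suffices to treat $\pi\propto\pi_0e^Z$ with $\operatorname{rank}Z\le r$ and $g(\pi)\ge\lambda$.

Put $P(i,y)=\pi(y|i)/n$, so that $D(\pi)=D_{\rm KL}(P\|P_0)$. The density $f=P/P_0$ has the form $\exp(Z_{iy}-c_i)$. Let $f_1>\dots>f_N$ be its distinct values, let $f_{N+1}=0$, and let $E_j=\{f\ge f_j\}$. Each $E_j$ is a pattern, because $(Z_{iy}-c_i-\tau)_{i,y}$ has rank at most $r+1$ for every threshold $\tau$. Moreover,

$$P=\sum_jw_jP_0(\cdot|E_j),\qquad g(\pi)=\sum_jw_j\,g(E_j),$$

where the weights $w_j=(f_j-f_{j+1})P_0(E_j)$ are positive and sum to one.

Call $E_j$ *small* if $\xi(E_j)\le1+\varepsilon$, *medium* if $1+\varepsilon<\xi(E_j)\le L^6$, and *large* otherwise. Let $\alpha$ and $\nu$ be the total weights of the small and medium sets, and put $\lambda'=\alpha+(1-\delta)\nu\in[0,1]$. Proposition 2 gives

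$$\lambda\le\lambda'+C/L^2. \tag{5}$$

Group the mixture into these three components. Since the $E_j$ are nested, the small component is supported on a set of $P_0$-measure at most $(1+\varepsilon)e^{-L}$. Its divergence from $P_0$ is therefore at least $L-\varepsilon$. In the same way, the medium component has divergence at least $L-6\log L$.

The measure $P$ dominates each weighted component pointwise. So its divergence is at least the weighted average of their divergences, minus the entropy of the three weights. That entropy is at most $h(\alpha)+h(\nu)$. Using (3), for large $L$,

$$\begin{aligned}
D(\pi)&\ge\alpha(L-\varepsilon)+\nu(L-6\log L)-h(\alpha)-h(\nu)\\
&\ge F(\lambda')+\tfrac12\delta L\nu-4\sqrt\nu-\varepsilon\\
&\ge F(\lambda')-\frac8{\delta L}-\varepsilon.
\end{aligned}$$

It remains to compare $F(\lambda')$ with $F(\lambda)$. If $\lambda'<\lambda$, then (3) and (5) give $F(\lambda')\ge F(\lambda)-O(1/L)$. If $\lambda'\ge\lambda$, then $F(\lambda')\ge F(\lambda)-e^{-L}$, because $F$ is convex, $F(0)=0$, and $\min F=-\log(1+e^{-L})$. Since $\varepsilon$ was arbitrary, the claim follows. $\square$

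For the upper bound, we spend two ranks on each block of answers that a prompt selects. Placing the blocks at geometrically growing positions also lets a prompt keep most of the reference distribution at no extra rank.

**Proposition 4** (Rank $2q$ Selects $q$ Blocks)**.** *Let the reference be uniform.*

*(a) Partition the answers into numbered blocks. Let each prompt $i$ select between $1$ and $q$ blocks, with union $S_i$. Let $U_i$ be the union of the blocks numbered below all the selected ones. Consider the policy that spreads mass $\mu_i$ uniformly on $S_i$ and mass $1-\mu_i$ uniformly on $U_i$. It lies in $\Pi_r$ if, for each $i$, either $\mu_i=1$ or $\mu_i|U_i|>(1-\mu_i)|S_i|$.*

*(b) Partition the prompts into numbered blocks, and let each answer select at most $q$ blocks. Let $S_i$ be the set of answers that select the block of prompt $i$, and suppose it is nonempty. For any $I\subseteq[n]$, the policy that is uniform on $S_i$ for $i\in I$, and equals $\pi_0$ for $i\notin I$, lies in $\Pi_r$.*

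*Proof.* For $Q>1$ and a set $\Gamma$ of at most $q$ block numbers, put

$$f_\Gamma(t)=1-\prod_{a\in\Gamma}(1-t/Q^a)^2.$$

This is a linear combination of $t,t^2,\dots,t^{2q}$. So a matrix with entries $f_\Gamma(Q^j)$, where $\Gamma$ depends on one index and $j$ on the other, has rank at most $2q\le r$. As $Q\to\infty$,

$$f_\Gamma(Q^j)\to\begin{cases}1&\text{if }j\in\Gamma,\\0&\text{if }j<a\text{ for all }a\in\Gamma,\\-\infty&\text{otherwise.}\end{cases}$$

For (a), let $\Gamma$ be the selection of the prompt and $j$ the block of the answer. Multiply row $i$ by $H_i>0$ and let $Q\to\infty$. The limit policy is proportional to $e^{H_i}$ on $S_i$, to $1$ on $U_i$, and to $0$ elsewhere. Choose $H_i$ to give $S_i$ mass $\mu_i$, letting $H_i\to\infty$ if $\mu_i=1$.

For (b), let $\Gamma$ be the selection of the answer and $j$ the block of the prompt. Multiply the rows in $I$ by $H$ and the other rows by $0$. Let $Q\to\infty$ and then $H\to\infty$. $\square$

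We can now state the main result.

**Theorem 1** (Reward–KL Frontier at Rank $r$)**.** *Fix $p\in(0,1)$. Let $r\ge2$, let $m=\min(n,d)$ satisfy $m/r\to\infty$, and put*

$$\Lambda=\log\frac{m\,\log(1/p)}{\lfloor r/2\rfloor\log(m/r)}.$$

*(i) Let the reference be uniform and $n\ge d$. Every task satisfies $K_r(\lambda)\le\lambda\Lambda-h(\lambda)+o(1)$. If $n/(rd)\to\infty$, then w.h.p.*

$$K_r(\lambda)=\lambda\Lambda-h(\lambda)+o(1). \tag{6}$$

*(ii) Let the reference be uniform. For any ratio of $n$ to $d$, w.h.p.*

$$\lambda\Lambda-\log9-o(1)\le K_r(\lambda)\le\lambda\Lambda+o(1).$$

*If $d/(rn)\to\infty$, then $\log9$ can be replaced by $h(\lambda)$, and so $K_r(1)=\Lambda+o(1)$.*

*(iii) Let $\pi_0$ be any positive reference fixed before the task is drawn, with $\pi_0(y|i)\le\kappa/d$ and $\Lambda-\log\kappa\to\infty$. Then w.h.p.*

$$K_r(\lambda)\ge\lambda(\Lambda-\log\kappa)-\log9-o(1).$$

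*Proof.* All the lower bounds follow from Proposition 3 and the inequality $\lambda\log8+h(\lambda)\le\log9$. For the upper bounds we use blocks of length $\ell=\lfloor(T-\sqrt T)/\log(1/p)\rfloor$, which satisfies

$$q\ell=(1-o(1))s,\qquad p^\ell\ge e^{\sqrt T}r/m,\qquad\ell^2/m\to0. \tag{7}$$

*Upper bound for $n\ge d$.* Fix any task and let $\eta=T^{-2}$. Order the answers uniformly at random. At the end of the order, form $\lfloor\eta d/\ell\rfloor$ *long* blocks of length $\ell$. Make each earlier answer a singleton block.

For a fixed prompt, let $X$ count the long blocks that contain only correct answers. Each long block does so with probability at least $(p-\ell/d)^\ell\ge p^\ell/2$. By (7), eventually

$$\mathbb EX\ge\frac{re^{\sqrt T}}{4\ell T^2}\ge rT^2.$$

Conditioning on one block being all correct can only lower the probability that another is. Hence $\operatorname{Var}X\le\mathbb EX$, and Chebyshev's inequality gives $\Pr[X<q]\le4/(rT^2)$. Fix an order for which at most this fraction of the prompts have $X<q$.

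Each of these exceptional prompts puts all its mass on one correct singleton, which exists because $\eta<p$. Together they contribute at most $4(T+\log r)/(rT^2)=o(1)$ to $D$.

Every other prompt selects $q$ correct long blocks and uses $\mu=\min\{1,\lambda+\eta/(1-p)\}$. Then $|S_i|=q\ell$ and $|U_i|\ge(1-\eta)d$. Proposition 4(a) applies because $\mu\ge\eta$ and $\eta d/s\to\infty$. At least a fraction $p-\eta$ of $U_i$ is correct, so the accuracy on this prompt is at least

$$\mu+(1-\mu)(p-\eta)\ge p+\lambda(1-p).$$

Its divergence is

$$\mu\log\frac d{q\ell}+(1-\mu)\log\frac d{|U_i|}-h(\mu)=\lambda\Lambda-h(\lambda)+o(1),$$

by (3), (7) and $\eta\Lambda\to0$. This completes (i), and also (ii) for $n\ge d$.

*Upper bound for $n<d$.* Now the task is random. Let $\eta=T^{-1/4}$ and reserve the first $\lceil\eta d\rceil$ answers. By Hoeffding's inequality for sampling without replacement, every prompt has at least $p\eta d/2$ correct reserved answers, except with probability $ne^{-p^2\eta d/2}=o(1)$.

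Form $b=\lfloor n/\ell\rfloor$ blocks of $\ell$ prompts. For an unreserved answer, count the blocks on which it is correct for every prompt. This count is $\mathrm{Bin}(b,p^\ell)$, with mean at least $rT^2$ eventually, so it is at least $q$ with probability $1-o(1)$. In that event the answer selects $q$ of these blocks uniformly at random, independently of the other answers given $R$. Otherwise it selects none.

By symmetry, an unreserved answer selects a given block with probability $\theta=(1-o(1))q/b$. The number $N_j$ of answers that select block $j$ therefore satisfies

$$\mathbb EN_j=(1-o(1))\,ds/n\ge s/2.$$

To bound the variance, let $\phi$ be the probability that an answer selects block $j$, as a function of its column of $R$. For $y\ne y'$, the pairs $(R_{iy},R_{iy'})$ are independent over $i$, and each has correlation $-1/(d-1)$. Expanding $\phi$ in the orthonormal product basis of $\mathrm{Bernoulli}(p)^n$ shows that the two selection indicators have covariance

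$$\sum_{\emptyset\ne S\subseteq[n]}\hat\phi(S)^2\Big(\frac{-1}{d-1}\Big)^{|S|}\le\frac{\theta}{d-1}.$$

Thus $\operatorname{Var}N_j\le2\,\mathbb EN_j$, and $\Pr[N_j<(1-\eta)\mathbb EN_j]=O(1/(r\sqrt T))$.

Call a prompt *bad* if its block falls below this threshold or if it lies in no block. By Markov's inequality, w.h.p. the fraction of bad prompts is at most $\zeta=1/(rT^{1/3})$. Move each bad prompt to a new singleton block, and discard the emptied blocks. Give each bad prompt $\lceil d/n\rceil$ correct reserved answers of its own, which select only its block. A greedy assignment succeeds because at most $2\zeta d\le p\eta d/2$ answers are needed in total.

Every $S_i$ now consists of correct answers. The quantity $\log(d/|S_i|)$ is at most $\log n=\Lambda+\log s$ for bad prompts and at most $\Lambda+o(1)$ for the others. Apply Proposition 4(b) with $|I|=\lceil\lambda n\rceil$. The gain is at least $\lambda$, and

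$$D\le(\lambda+1/n)(\Lambda+o(1))+\zeta\log s=\lambda\Lambda+o(1).\qquad\square$$

With a uniform reference, $D$ equals $\log d$ minus the average entropy of the policy. So when (6) holds, the largest perplexity of a perfectly accurate rank-$r$ policy is

$$(1+o(1))\,\Big\lfloor\frac r2\Big\rfloor\frac{\log(d/r)}{\log(1/p)},$$

while full fine-tuning keeps all $pd$ correct answers. Rank 2 already suffices for perfect accuracy, and further rank serves to keep the policy closer to the reference. Doubling an even rank saves $\lambda\log2+o(1)$ nats. Passing from rank $2q$ to rank $2q+1$ saves only $o(1)$.

## 5 Consequences

We report no experiments. Instead we apply Theorem 1 to an explicit task and to the comparison of training with and without a KL penalty. The reference is uniform throughout, and $F(t)=t\Lambda-h(t)$.

### 5.1 An Explicit Task

The lower bound does not require a task that is hard to describe. In the *list task*, there is one prompt for each set of $pd$ answers, and any answer in the set is correct. If the feature vector is the indicator of the set, the full update $\theta\mathbf I$ gives $Z=\theta R$ and traces the frontier (2).

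**Corollary 1** (Choosing from a List)**.** *If $r\ge2$ and $d/r\to\infty$, the list task satisfies (6).*

*Proof.* Theorem 1(i) gives the upper bound. Suppose that along a subsequence there are $\lambda$ and $\pi\in\Pi_r$ with $g(\pi)\ge\lambda$ and $D(\pi)\le F(\lambda)-\varepsilon$, for a fixed $\varepsilon>0$. Since $D\ge0$, eventually $\lambda\ge1/d$.

Draw $n'$ prompts independently and uniformly. They form a random task, and the corresponding rows of $\pi$ form a policy in $\Pi_r$ for that task. Choose $n'\ge rd^2$ so large that, with probability at least $1/2$, its gain and divergence are within $1/d$ of those of $\pi$. On this event, by (3), the random task has

$$K_r(\lambda-1/d)\le F(\lambda-1/d)-\varepsilon+o(1).$$

This contradicts (6). $\square$

### 5.2 Training with and without a KL Penalty

Consider first full fine-tuning with orthonormal features and no penalty, started at $Z=0$. With mean-centered advantages, the expected on-policy GRPO step is a positive multiple of $\nabla J$, and

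$$\partial J/\partial Z_{iy}=\pi(y|i)(R_{iy}-J_i)/n,$$

where $J_i$ is the accuracy on prompt $i$. By induction, every iterate has the form $Z=\theta R+\text{constant}$. At a constant step size, $\theta$ increases by a fixed positive multiple of $J(1-J)$, so $J\to1$. These expected updates therefore stay exactly on the optimal frontier (2), and their divergence never exceeds $\log(1/p)$. By Theorem 1(ii), on almost every task, any rank-$r$ run that achieves a fixed positive gain has divergence tending to infinity.

With a penalty $\beta>0$, the unconstrained maximizer of $J-\beta D$ is $Z=R/\beta$. Its accuracy is $\sigma\big(\log\frac p{1-p}+\frac1\beta\big)$, where $\sigma$ is the logistic function. The rank-$r$ maximizer also has a closed form.

**Corollary 2** (Optimal Gain under a KL Penalty)**.** *Suppose that (6) holds. Uniformly in $\beta>0$, every maximizer $\pi$ of $J-\beta D$ over $\Pi_r$ satisfies*

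$$g(\pi)=\sigma\Big(\frac{1-p}\beta-\Lambda\Big)+o(1).$$

*Proof.* Put $a=(1-p)/\beta$ and $\lambda^*=\sigma(a-\Lambda)$. The policy $\pi$ maximizes $ag-D$. Comparison with $\pi_0$ shows that $g=g(\pi)\ge0$. Comparison with a policy attaining $K_r(\lambda^*)$, together with (6), gives

$$ag-F(g)\ge a\lambda^*-F(\lambda^*)-o(1).$$

For all $t\in[0,1]$ we have $at-F(t)=\log(1+e^{a-\Lambda})-\mathrm{kl}(t\|\lambda^*)$. Hence $\mathrm{kl}(g\|\lambda^*)=o(1)$, and Pinsker's inequality finishes the proof. $\square$

There is thus a sharp threshold at $\beta_c=(1-p)/\Lambda$. For any fixed $\varepsilon>0$, the optimal gain tends to $1$ if $\beta\le(1-\varepsilon)\beta_c$ and to $0$ if $\beta\ge(1+\varepsilon)\beta_c$. In particular, every fixed penalty eventually suppresses all gain at rank $r$, although the gain of full fine-tuning does not depend on $d$.

## 6 Conclusion

For a softmax layer with binary rewards and many prompts, we determined to within $o(1)$ the least KL divergence at which rank $r$ attains each level of reward, on almost every task. At fixed positive gain this cost grows without bound as $d/r\to\infty$, while the cost of full fine-tuning stays bounded. A KL penalty at full rank preserves every correct answer, whereas a rank constraint forces a perfectly accurate policy to give up almost all of them.

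These results concern one layer and one decision. They are asymptotic, with slowly decaying error terms, and they do not assert that GRPO reaches the rank-$r$ frontier. They are compatible with the small divergences that IKL measures in multi-layer models, but they show that a rank constraint alone cannot guarantee a small divergence at a given reward. Two bounded gaps remain open: at most $h(\lambda)$ when $d\gg rn$, and at most $\log9$ when neither $n$ nor $d$ dominates.
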